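# The Exact High-Confidence Exponent of Least Squares Regression with Generalized K-Norm Regularization in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best learning exponent that projected least squares with penalty $\lambda\|f\|_K^p$ can guarantee with logarithmic dependence on the confidence level. The hypothesis space is $H^k([0,1]^d)$ with $k>d/2$, the outputs are bounded, the source exponent is $r<1/2$, and the input distribution is arbitrary. The best exponent equals the classical minimax exponent if and only if $k\le 1+d/2$ or $4r+d/k\ge2$. The lower bound holds for every $p>0$ and every rule for choosing $\lambda$, and it disproves a rate stated by Wang and Nie. The upper bound holds for $2d/(2k+d)\le p\le1/r$, with an arbitrarily small loss when $k=1+d/2$. It uses a stepping-stone function that depends on the sample.

## 1. Introduction

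Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. The excess generalization error of $f$ is $\|f-f_\rho\|_\rho^2$, where the norm is that of $L^2_{\rho_X}$. The empirical error is $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$. For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, we study

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^p\big\},\qquad p>0, \tag{1}$$

followed by the pointwise projection $\pi$ onto $[-1,1]$.

Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. Suppose that $f_\rho\in L_K^r(L^2_{\rho_X})$ with $0<r<1/2$, and that $\mathcal H_K$ has empirical covering exponent $s$, as in (3) below. Wang and Nie [1, Theorem 4] state that for a suitable $\lambda$, with confidence $1-\delta$,

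$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\log\frac2\delta\; m^{-1/(1+s/p+s/(4r))}. \tag{2}$$

No condition is placed on $\rho_X$, which makes this a strong claim. The classical exponent $4r/(4r+s)$ is known under $L^\infty$ embedding conditions [2–4]. For Sobolev kernels these hold when $\rho_X$ is comparable to Lebesgue measure, but they do not hold uniformly over marginals. Without them, the best exponent we know of with logarithmic confidence dependence is $\min\{2r,4r/(4r+s)\}$ [3, 5, 6], and (2) exceeds it for small $s$.

The proof of (2) compares $f_{\mathbf z,\lambda}$ with a stepping-stone function that is claimed to be uniformly bounded. That step, [1, (32)], uses an operator norm on $L^2$ as an operator norm on $L^\infty$. We ask what the correct exponent is, and whether a better stepping stone can reach it.

We answer both questions for kernels of Sobolev type, including the Matérn and spline kernels. For smooth kernels and rough targets, the correct exponent lies strictly between the two known ones. It is reached by cutting the stepping stone down near the few sample points at which it is large.

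## 2. Main Results

Throughout, $X=[0,1]^d$ and $\mathcal H_K=H^k(X)$ with equivalent norms, where $k>d/2$ is real. Put

$$\nu=k-\frac d2,\qquad s=\frac dk\in(0,2).$$

Thus $\nu$ is the Matérn smoothness. The entropy estimate for $H^k(X)\subset C(X)$ [7, Section 3.3] gives the capacity condition of [1] for the unit ball $B_1$ of $\mathcal H_K$:

$$\log\mathcal N_2(B_1,\varepsilon)\le c_s\varepsilon^{-s},\qquad \varepsilon>0. \tag{3}$$

Here $\mathcal N_2$ is the supremum of the $L^2$ covering numbers over all empirical measures.

**Definition 1.** Fix $0<r<1/2$. The class $\mathcal P_r$ consists of all distributions on $X\times[-1,1]$ for which $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le1$.

Other bounds on $|y|$ and $\|g_\rho\|_\rho$ reduce to these by rescaling $y$ and $K$. For $a\ge0$ define

$$\theta_a=\frac{2r(2+as)}{4r+s+as},\qquad\qquad \theta=\min\{\theta_0,\theta_{(\nu-1)_+}\}. \tag{4}$$

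The number $\theta_0=4r/(4r+s)$ is the classical minimax exponent for smoothness $2rk$ [8]. As $a$ increases, $\theta_a$ moves monotonically from $\theta_0$ towards $2r$. Hence $2r<\theta<\theta_0$ if $\nu>1$ and $4r+s<2$, and $\theta=\theta_0$ otherwise. In all cases $\theta<2/(2+s)$.

**Theorem 2.** *Let $\nu\ne1$ and $p\ge2s/(2+s)$. There are $\lambda=\lambda(m,K,r,p)$ and $C=C(K,r,p)$ such that for all $\rho\in\mathcal P_r$, $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\Big(\tau^{r\max\{2,p\}}m^{-\theta}+\frac\tau m\Big),\qquad\tau=\log\frac3\delta. \tag{5}$$

*For $p\le1/r$ this is at most $2C\tau m^{-\theta}$. If $\nu=1$, the same holds with $\theta$ replaced by any smaller positive number, on which $\lambda$ and $C$ then depend.*

The lower bound applies to a larger family of algorithms. The next definition is a variant of the self-regularization inequality of Schölpple, Liu and Steinwart [6].

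**Definition 3.** Let $b\ge1$. A function $f\in\mathcal H_K$ is *$b$-efficient* for $\mathbf z$ if $\|f\|_K\le b(1+\|g\|_K)$ for every $g\in\mathcal H_K$ with $\mathcal E_{\mathbf z}(g)<\mathcal E_{\mathbf z}(f)$.

Every solution of (1), for any $p$ and $\lambda$, is 1-efficient. So is every empirical minimizer over a centered ball. The iterates of gradient descent started at zero with small step sizes are 2-efficient; see [6, Section 3].

**Theorem 4.** *Let $b\ge1$. There are $c,A>0$ with the following properties.*

*(i) For every sufficiently large $m$ there is a finitely supported $\rho\in\mathcal P_r$ such that, with probability at least $m^{-A}$,*

$$\|\pi(f)-f_\rho\|_\rho^2\ge c\,m^{-\theta}\quad\text{for all $b$-efficient }f. \tag{6}$$

*(ii) For every positive sequence $\eta_m\to0$ there is a single $\rho\in\mathcal P_r$ such that, for infinitely many $m$, (6) holds with $\eta_m$ in place of $c$ with probability at least $m^{-A}$.*

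Taking $\delta=m^{-A}/2$ in (ii) excludes every bound of the form $C_\rho(\log(3/\delta))^Bm^{-\theta'}$ with $\theta'>\theta$ that is valid for all $m$ and $\delta$. This is so even if $p$ and $\lambda$ depend on $\rho$, $\delta$ and the sample. Thus $\theta$ is the exact exponent.

The last result concerns the method of [1]. That method chooses a stepping stone $g$ independently of the sample. It pays the empirical excess error of $g$, together with a capacity term $(R^s/m)^{2/(2+s)}$ for a ball of radius $R$.

**Theorem 5.** *Let $d\ge2$, $k>3/2$ and $4r+s<2$. There are $c,A>0$ such that, for every sufficiently large $m$, some noise-free $\rho\in\mathcal P_r$ satisfies*

$$\operatorname{Prob}\Big\{\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)+\big(\|g\|_K^s/m\big)^{2/(2+s)}\ge c\,m^{-\theta_{k-3/2}}\Big\}\ge m^{-A}$$

*for each fixed $g\in\mathcal H_K$.*

Under these assumptions $k-3/2>(\nu-1)_+$, so $\theta_{k-3/2}<\theta$. No fixed stepping stone, linear in $f_\rho$ or not, can therefore give the exact exponent through a ball that contains it.

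## 3. Error Decomposition

Projection does not increase the empirical error, and $f_{\mathbf z,\lambda}$ solves (1). Therefore

$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le S(\lambda)+2D_{\mathbf z}(\lambda), \tag{7}$$

where

$$\begin{aligned}
S(\lambda)&=\sup_{f\in\mathcal H_K}\Big\{\|\pi(f)-f_\rho\|_\rho^2-2\big(\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\big)-2\lambda\|f\|_K^p\Big\},\\
D_{\mathbf z}(\lambda)&=\inf_{g\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\|g\|_K^p\big\}.
\end{aligned}$$

The sample error $S(\lambda)$ is treated by standard means in Section 5. The regularization error $D_{\mathbf z}(\lambda)$ is kept in empirical form, so that $g$ may be chosen after the inputs are seen.

## 4. Regularization Error

Write $|u|_k$ for the top-order seminorm of $H^k(\mathbb R^n)$. For integer $k$ it is the $L^2$ norm of the derivatives of order $k$. Otherwise it is the Gagliardo seminorm of the derivatives of order $\lfloor k\rfloor$. The norm of $H^k(\mathbb R^n)$ is equivalent to $\|u\|_{L^2}+|u|_k$, and the same is true on cubes and balls. Functions in $\mathcal H_K$ are extended to $H^k(\mathbb R^d)$ by a bounded extension operator.

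We use two elementary facts:

$$|u(x_0+\ell\,\cdot)|_k=\ell^{k-n/2}|u|_k,\qquad\qquad\Big|\sum_jv_j\Big|_k^2\le2B\sum_j|v_j|_k^2. \tag{8}$$

The second holds if no point lies in more than $B$ of the supports. Indeed, at most $2B$ terms contribute at any pair of points in the Gagliardo integral.

If $\nu\ne1$, let $\omega=\min\{\nu,1\}$. If $\nu=1$, let $\omega\in(0,1)$ be arbitrary. Then $H^k(\mathbb R^d)$ embeds in the Hölder space $C^{0,\omega}$. In Sections 4–6 we put $a=\nu/\omega-1$. This equals $(\nu-1)_+$ for $\nu\ne1$, and can be made arbitrarily small for $\nu=1$.

**Lemma 6.** *Let $\|u\|_K\le R$, $T\ge4$ and $n\ge1$. Let $E\subset X$ consist of at most $n$ points, at each of which $|u|\ge T$. There is $g\in\mathcal H_K$ such that $|g|\le|u|$, $g=u$ on $\{|u|\le2\}$, $g=0$ on $E$, and*

$$\|g\|_K\le C\sqrt n\,R\big(1+(R/T)^a\big),$$

*where $C$ depends only on $K$ and $\omega$.*

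*Proof.* The set $\Omega=\{x\in\mathbb R^d:|u(x)|>2\}$ is open and bounded. Take its Whitney decomposition [9, Chapter VI, §1]. This consists of cubes $Q$ whose sides $\ell_Q$ are comparable to $\operatorname{dist}(Q,\Omega^c)$, and whose dilates $Q^*=\frac98Q\subset\Omega$ have bounded overlap. There is a smooth partition of unity $\varphi_Q\ge0$ on $\Omega$ with $\operatorname{supp}\varphi_Q\subset Q^*$ and $|D^\alpha\varphi_Q|\le C_\alpha\ell_Q^{-|\alpha|}$.

Let $\mathcal Q$ be the family of cubes for which $Q^*$ meets $E$. It has at most $Cn$ members. The function

$$g=u-\sum_{Q\in\mathcal Q}\varphi_Qu$$

has the three pointwise properties, and $\|g\|_{L^2}\le\|u\|_{L^2}$.

Fix $Q\in\mathcal Q$. Hölder continuity gives $|u|\le2+CR\ell_Q^\omega$ on $2Q$. Since $2Q$ contains a point where $|u|\ge T\ge4$, it follows that

$$\ell_Q^\omega\ge cT/R,\qquad\sup_{2Q}|u|\le CR\ell_Q^\omega.$$

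Rescale $Q$ to a unit cube $Q_0$. Multiplication by the rescaled $\varphi_Q$ is bounded from $H^k(2Q_0)$ to $H^k(\mathbb R^d)$, uniformly in $Q$. Scaling back by (8) gives

$$|\varphi_Qu|_k\le C\Big(|u|_k+\ell_Q^{-\nu}\sup_{2Q}|u|\Big)\le CR\big(1+\ell_Q^{-a\omega}\big)\le CR\big(1+(R/T)^a\big).$$

The second part of (8) completes the proof. □

**Proposition 7.** *Let $\rho\in\mathcal P_r$, $\mu>0$ and $\tau\ge1$. With confidence $1-2e^{-\tau}$ there is $g\in\mathcal H_K$ such that*

$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)\le C\Big((\tau\mu)^{2r}+\frac\tau m\Big),\qquad\|g\|_K^2\le C\tau^{2r}\mu^{2r-1}\max\{1,(m\mu)^{-a}\}.$$

*Proof.* Put $t=\tau\mu$ and $u=L_K(L_K+tI)^{-1}f_\rho$. By the spectral theorem,

$$\|u-f_\rho\|_\rho\le t^r,\qquad\|u\|_K\le R:=t^{r-1/2}. \tag{9}$$

Let $T^2=25+mt^{2r}/\tau$ and $W=\min\{1,(u-f_\rho)^2/T^2\}$. Then $m\mathbb EW\le\tau$. Since $e^W\le1+2W$, we have $\mathbb E\exp\sum_iW(x_i)\le e^{2\tau}$. Hence, with confidence $1-e^{-\tau}$,

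$$\sum_{i=1}^mW(x_i)\le3\tau. \tag{10}$$

Fix inputs satisfying (10), and let $E=\{x_i:W(x_i)=1\}$. This set has at most $3\tau$ points, and $|u|\ge T-1\ge4$ on it. Apply Lemma 6 at level $T-1$. Since $R^2/T^2\le1/(m\mu)$, the resulting $g$ satisfies the stated norm bound.

Where $|u|>2$, we have $|g-f_\rho|\le|u|+1\le3|u-f_\rho|$. Elsewhere $g=u$, and on $E$ we have $|g-f_\rho|\le1$. Thus $\Delta_i=g(x_i)-f_\rho(x_i)$ satisfies $\Delta_i^2\le9T^2W(x_i)$ for every $i$, and

$$\Delta^2:=\frac1m\sum_i\Delta_i^2\le27\Big(t^{2r}+\frac{25\tau}m\Big).$$

The function $g$ depends only on the inputs. Given the inputs, the variables $y_i-f_\rho(x_i)$ are independent, centered, and lie in intervals of length 2. By Hoeffding's inequality, with conditional confidence $1-e^{-\tau}$,

$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)=\Delta^2-\frac2m\sum_i\Delta_i\big(y_i-f_\rho(x_i)\big)\le\Delta^2+2\Delta\sqrt{\frac{2\tau}m}\le2\Delta^2+\frac{2\tau}m.\qquad□$$

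**Remark 8.** Correcting a near-minimizer on Whitney cubes is a classical idea in interpolation theory [10]. Here only the cubes that meet the large sample values are corrected. The function $g$ may remain very large elsewhere, and only $O(\tau)$ cubes contribute to the cost.

## 5. Sample Error

We use the following inequality of Wu, Ying and Zhou [11], which is also the tool used in [1].

**Lemma 9.** *Let $\mathcal F$ be a class of measurable functions with $\|F\|_\infty\le B$ and $\mathbb EF^2\le B\,\mathbb EF$. Suppose that $\log\mathcal N_2(\mathcal F,\varepsilon)\le G\varepsilon^{-s}$ for all $\varepsilon>0$, where $0<s<2$. For $t>0$, with confidence $1-e^{-t}$, every $F\in\mathcal F$ satisfies*

$$\mathbb EF-\frac1m\sum_iF(x_i,y_i)\le\frac12\mathbb EF+c_s'B^{\frac{2-s}{2+s}}\Big(\frac Gm\Big)^{\frac2{2+s}}+\frac{20Bt}m.$$

**Proposition 10.** *There is $C_1=C_1(K)$ such that for $\tau\ge1$, with confidence $1-e^{-\tau}$, every $f\in\mathcal H_K$ satisfies*

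$$\|\pi(f)-f_\rho\|_\rho^2\le2\big(\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\big)+C_1\Big(\frac{\max\{1,\|f\|_K\}^s}m\Big)^{\frac2{2+s}}+\frac{C_1\tau}m.$$

*Proof.* Let $F_f=(\pi(f)(x)-y)^2-(f_\rho(x)-y)^2$. Then $\mathbb EF_f=\|\pi(f)-f_\rho\|_\rho^2$, $|F_f|\le4$, $\mathbb EF_f^2\le16\,\mathbb EF_f$ and $|F_f-F_g|\le4|f-g|$.

For $j\ge0$, apply Lemma 9 to $\{F_f:\|f\|_K\le2^j\}$ with $B=16$, $G=c_s(4\cdot2^j)^s$ and $t=\tau+j+1$. The failure probabilities sum to less than $e^{-\tau}$. Also $(j+1)/m\le C(2^{js}/m)^{2/(2+s)}$. For each $f$, use the least $j$ with $\|f\|_K\le2^j$. □

## 6. Total Error

*Proof of Theorem 2.* By the choice of $a$, it suffices to prove (5) with any exponent $0<\vartheta\le\min\{\theta_0,\theta_a\}$ in place of $\theta$. Set

$$\bar R=m^{(1-\vartheta)/s-\vartheta/2}\ge1,\qquad\lambda=C_1m^{-\vartheta}\bar R^{-p},\qquad\mu=m^{-\vartheta/(2r)}.$$

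Then $(\bar R^s/m)^{2/(2+s)}=m^{-\vartheta}$. Since $p\ge2s/(2+s)$, the capacity term in Proposition 10 is at most $C_1m^{-\vartheta}(1+\|f\|_K^p/\bar R^p)$. With confidence $1-e^{-\tau}$, therefore,

$$S(\lambda)\le C_1(m^{-\vartheta}+\tau/m).$$

Comparing powers of $m$ shows that $\vartheta\le\theta_0$ is equivalent to $\mu^{2r-1}\le\bar R^2$, and that $\vartheta\le\theta_a$ is equivalent to $\mu^{2r-1}(m\mu)^{-a}\le\bar R^2$. So the function in Proposition 7 has $\|g\|_K\le C\tau^r\bar R$. With confidence $1-2e^{-\tau}$, this gives

$$D_{\mathbf z}(\lambda)\le C\big(\tau^{2r}m^{-\vartheta}+\tau^{rp}m^{-\vartheta}+\tau/m\big).$$

Substitute both bounds in (7). □

**Remark 11.** The penalty exponent $2s/(2+s)$ is due to Mendelson and Neeman [12]. Rates independent of $p\ge1$ were obtained in [2].

When $\theta<\theta_0$, the loss is specific to the algorithm and to high confidence. To see this, choose $\bar R$ and $\lambda$ as above with $\vartheta=\theta_0$. Use the uncorrected $u$ of (9) with $t=m^{-\theta_0/(2r)}$, so that $\|u\|_K\le\bar R$. Markov's inequality in place of (10) then bounds the error of (1) by $Cm^{-\theta_0}/\delta$.

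Alternatively, replace $\mathcal E_{\mathbf z}(f)$ in (1) by the nonconvex functional $\mathcal E_{\mathbf z}(\pi(f))$. Proposition 10 and Bernstein's inequality for the bounded function $F_u$ then give the bound $C(m^{-\theta_0}+\tau/m)$.

## 7. Lower Bounds

The examples place a small jump between two nearby points. A steep linear function fits this jump cheaply, but it is very large at a few further points of tiny probability. When those points occur in the sample, the jump can be fitted only at a norm large enough to fit noise elsewhere.

We verify the source condition by means of

$$\|L_K^{-r}v\|_\rho\le\|v\|_\rho^{1-2r}\|v\|_K^{2r},\qquad v\in\mathcal H_K. \tag{11}$$

Indeed, $v=\sum c_i\phi_i$ in $L^2_{\rho_X}$, where the $\phi_i$ are orthonormal eigenfunctions with eigenvalues $\mu_i>0$ and $\sum c_i^2/\mu_i\le\|v\|_K^2$. Hölder's inequality then gives (11). Below, $e$ denotes the first coordinate vector.

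**Lemma 12.** *Let $k>1+n/2$ and $J=\lceil k\rceil$. There is $C_*=C_*(k,n)$ such that for $f\in H^k(\mathbb R^n)$, $x\in\mathbb R^n$ and $0<h\le\ell$,*

$$|f(x+he)-f(x)|\le C_*h\Big(\ell^{-1}\max_{1\le j\le J}|f(x+j\ell e)|+\ell^{k-n/2-1}|f|_k\Big).$$

*Proof.* Let $F=f(x+\ell\,\cdot)$, and let $U$ be the centered ball of radius $J+1$. The Bramble–Hilbert lemma, which holds for real $k$ [13], gives a polynomial $P$ of degree less than $J$ with $\|F-P\|_{H^k(U)}\le C|F|_k$. By Sobolev embedding, $\|F-P\|_{C^1(U)}\le C|F|_k$.

The polynomial $t\mapsto P(te)$ is determined by its values at $1,\dots,J$. Hence

$$\sup_{0\le t\le1}|\partial_1F(te)|\le C\big(\max_{1\le j\le J}|F(je)|+|F|_k\big).$$

Integrate over $[0,h/\ell]$ and use (8). □

For a finite measure $\sigma$ on $X\times[-1,1]$, write $f_\sigma$ for its regression function and $\|\cdot\|_\sigma$ for the $L^2$ norm of its unnormalized marginal.

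**Proposition 13.** *Let $b\ge1$, $0<w\le1$, and let $Q$ be an open cube with $\overline Q\subset(0,1)^d$. Let $\sigma_0$ be a finitely supported measure of mass $1-w$ on $(X\setminus\overline Q)\times[-1,1]$. There are $c=c(K,r,b,Q,w)>0$ and $A=A(k,d,r)$ such that, for all large $m$, some finitely supported measure $\sigma$ of mass $w$ on $Q\times[-1,1]$ has the following properties.*

*(a) On the atoms of $\sigma$ we have $f_\sigma=v_1+v_2$, where $v_1,v_2\in\mathcal H_K$ vanish outside $Q$ and $\sum_i\|v_i\|_\sigma^{1-2r}\|v_i\|_K^{2r}\le w$.*

*(b) For a sample of size $m$ from $\sigma_0+\sigma$, with probability at least $m^{-A}$, every $b$-efficient $f$ satisfies $\|\pi(f)-f_\sigma\|_\sigma^2\ge cm^{-\theta}$.*

*Proof.* We treat two cases together.

- In Case I, $\theta=\theta_0$. Put $a=0$ and $J=0$.
- In Case II, $\theta<\theta_0$. Put $a=\nu-1>0$ and $J=\lceil k\rceil$.

In both cases $\theta=\theta_a$. Define

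$$\varepsilon=c_0m^{-\theta/2},\qquad h=(C_0\varepsilon)^{1/(2r)},\qquad\Gamma=(m\varepsilon^2)^{1/s}\varepsilon,\qquad q=m^{-2-a/(1-2r)}. \tag{12}$$

We will first fix $C_0$ large, then $c_0\le1$ small, and finally take $m$ large. Constants $C$ do not depend on $c_0$ or $m$. Since $\theta<2/(2+s)$, both $m\varepsilon^2$ and $\Gamma$ tend to infinity. By (4), the powers of $m$ cancel in

$$h^{1+a}m^{a/2}\,\Gamma/\varepsilon=C_0^{(1+a)/(2r)}c_0^{(1+a)/(2r)+2/s}\le Cc_0. \tag{13}$$

In Case II, also put $\ell=20C_*\sqrt m\,h$. This tends to zero because $\theta>2r$.

*Step 1: the measure.* Fix disjoint open subcubes $Q',Q''$ of $Q$. Let $t_0$ be the center of $Q'$, and fix $\chi\in C_c^\infty(Q')$ equal to 1 on a ball around $t_0$.

In Case I, choose $t_*$ in this ball with $\|K_{t_*}-K_{t_0}\|_K=h$, where $K_t=K(t,\cdot)$. This is possible for small $h$, since $t\mapsto K_t$ is continuous and injective. In Case II, let $t_*=t_0+he$ and $t_j=t_0+j\ell e$ for $1\le j\le J$.

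Let $N$ be the least $d$th power of an integer with $N\ge8m\varepsilon^2$. For large $m$ we have $N\le9m\varepsilon^2$. Divide $Q''$ into $N$ congruent cubes and call their centers the noise points. The measure $\sigma$ is given by the following table.

| Point | Mass of each point | Output |
|---|---|---|
| $t_0$ | $w/4$ | $0$ |
| $t_*$ | $w/4$ | $\varepsilon$ |
| $t_1,\dots,t_J$ | $q$ | $0$ |
| noise points | $\bar w=(w/2-Jq)/N\ge w/(4N)$ | $\pm1$ with equal probability |

*Step 2: the source condition.* In Case I, let $\psi=(K_{t_*}-K_{t_0})/h^2$. Then $\|\psi\|_K=1/h$ and $\psi(t_*)-\psi(t_0)=1$. Take $v_1=\varepsilon\chi\cdot(\psi-\psi(t_0))$ and $v_2=0$.

In Case II, let $\varphi$ be smooth, supported in the open unit ball, and equal to 1 on the ball of radius $1/2$. Take

$$v_1(x)=\frac\varepsilon h\langle x-t_0,e\rangle\chi(x),\qquad v_2(x)=\frac\varepsilon h\langle x-t_0,e\rangle\,\varphi\Big(\frac{x-t_0}\ell\Big)-v_1(x).$$

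In both cases $v_1+v_2=f_\sigma$ on the atoms, $\|v_1\|_K\le C\varepsilon/h$, and $\|v_1\|_\sigma\le2\varepsilon$ for large $m$. So the first term in (a) is at most $C\varepsilon h^{-2r}=C/C_0$, with $C$ independent of $C_0$. Fix $C_0$ so that this is at most $w/2$.

In Case II, $v_2$ vanishes at all atoms except $t_1,\dots,t_J$. Using (8) for the second estimate, we get

$$\|v_2\|_\sigma\le C\sqrt{qm}\,\varepsilon,\qquad\|v_2\|_K\le C\varepsilon h^{-1}\ell^{-a}. \tag{14}$$

For large $m$ we have $\ell\ge m^{-1/(4r)}$. The second term in (a) is therefore at most $C(qm)^{(1-2r)/2}m^{a/2}=Cm^{-(1-2r)/2}$. This proves (a).

*Step 3: the event.* For an input atom $x$ of $\sigma_0+\sigma$, let $n_x$ be its number of occurrences and $\bar y_x$ its mean output, with $\bar y_x=0$ if $n_x=0$. Up to a term independent of $f$, the empirical error equals

$$\Lambda(f)=\sum_x\frac{n_x}m\big(f(x)-\bar y_x\big)^2.$$

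Put $V=\frac1m\sum_{x\text{ noise}}n_x\bar y_x^2$.

Condition on $x_j=t_j$ for $1\le j\le J$, an event of probability $q^J$. Since $m\bar w$ grows like $m^\theta$, Chernoff's inequality and a union bound show that, with conditional probability tending to one,

$$m\bar w/2\le n_x\le2m\bar w\quad\text{at all noise points}. \tag{15}$$

Given such inputs, the $N$ variables $n_x\bar y_x^2$ are independent, with mean 1 and variance at most 2. By Chebyshev's inequality, with probability at least $1-8/N$ we have $N/2\le mV\le2N$, and hence

$$4\varepsilon^2\le V\le18\varepsilon^2. \tag{16}$$

For large $m$, all these events hold together with probability at least $q^J/2\ge m^{-A}$, where $A=1+J(2+a/(1-2r))$. Fix a sample on which they hold.

*Step 4: two comparison functions.* Using fixed smooth bumps, choose $g_0$ that vanishes on $Q$ and equals $\bar y_x$ at each input atom of $\sigma_0$. Then $\|g_0\|_K\le B$, with $B$ independent of $m$ and of the sample.

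Obtain $g_1$ by adding to $g_0$, inside each of the $N$ small cubes, a rescaled bump with value $\bar y_x$ at the center. By (8), (15), (16) and the identity $1+2\nu/d=2/s$,

$$\|g_1-g_0\|_K^2\le CN^{2\nu/d}\sum_{x\text{ noise}}\bar y_x^2\le CN^{2/s}V\le C\Gamma^2.$$

For large $m$ it follows that

$$b(1+\|g_1\|_K)\le C\Gamma,\qquad\Lambda(g_1)\le\varepsilon^2\le V/4,\qquad\Lambda(g_0)\le\varepsilon^2+V\le19\varepsilon^2.$$

*Step 5: a large norm fits the noise.* Let $f$ be $b$-efficient, and suppose that $\|f\|_K>b(1+\|g_1\|_K)$. Then $\Lambda(\pi(f))\le\Lambda(f)\le\Lambda(g_1)\le V/4$. The triangle inequality gives

$$\sum_{x\text{ noise}}\frac{n_x}m\,\pi(f)(x)^2\ge V/4.$$

Since $f_\sigma=0$ at the noise points, (15) yields $\|\pi(f)-f_\sigma\|_\sigma^2\ge V/8\ge\varepsilon^2/2$.

*Step 6: a small norm misses the jump.* Every other $b$-efficient $f$ has $\|f\|_K\le C\Gamma$. In Case I, (13) gives

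$$|f(t_*)-f(t_0)|\le h\|f\|_K\le Cc_0\varepsilon.$$

In Case II, efficiency implies that either $\|f\|_K\le b(1+B)$ or $\Lambda(f)\le\Lambda(g_0)\le19\varepsilon^2$. Either alternative gives $|f(t_j)|\le5\sqrt m\,\varepsilon$ for $1\le j\le J$ and large $m$. For the first, this is because $\sqrt m\,\varepsilon\to\infty$. For the second, it is because $n_{t_j}\ge1$. Lemma 12 and (13) now give

$$|f(t_*)-f(t_0)|\le\varepsilon/4+Ch\ell^a\Gamma\le\varepsilon/4+Cc_0\varepsilon. \tag{17}$$

Fix $c_0$ so small that $|f(t_*)-f(t_0)|\le\varepsilon/2$ in both cases. The same bound holds for $\pi(f)$, while $f_\sigma(t_*)-f_\sigma(t_0)=\varepsilon$. So the error is at least $\varepsilon/4$ at one of the two points, and $\|\pi(f)-f_\sigma\|_\sigma^2\ge w\varepsilon^2/64$. This proves (b). □

*Proof of Theorem 4.* Part (i) is Proposition 13 with $w=1$, combined with (11).

For (ii), take open cubes $Q_1,Q_2,\dots$ with pairwise disjoint closures in $(0,1)^d$. Let $\delta_0$ be the unit mass at $(x,y)=(0,0)$, and put $w_1=1/2$. At stage $j$, apply Proposition 13 to $Q_j$, $w_j$ and the background measure

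$$\sum_{1\le i<j}\sigma_i+\Big(1-\sum_{i\le j}w_i\Big)\delta_0.$$

Choose the sample size $m_j>m_{j-1}$ so large that the proposition applies and $\eta_{m_j}$ is below its constant $c$. Call the resulting measure $\sigma_j$, and set $w_{j+1}=\min\{w_j/2,\,m_j^{-A-1}/4\}$. Finally let

$$\rho=\sum_{j\ge1}\sigma_j+\Big(1-\sum_{j\ge1}w_j\Big)\delta_0.$$

The functions in (a) at stage $j$ vanish outside $Q_j$, so their $\rho$-norms equal their $\sigma_j$-norms. By (11), $\|L_K^{-r}f_\rho\|_\rho\le\sum_jw_j\le1$. Thus $\rho\in\mathcal P_r$.

The total variation distance between $\rho$ and the distribution at stage $j$ is at most $2w_{j+1}$. Hence the event in (b) has probability at least $m_j^{-A}-2m_jw_{j+1}\ge m_j^{-A}/2$ under $\rho^{m_j}$. Since $\|\pi(f)-f_\rho\|_\rho\ge\|\pi(f)-f_{\sigma_j}\|_{\sigma_j}$, part (ii) follows on increasing $A$ by one. □

*Proof of Theorem 5.* We repeat Case II with hyperplanes in place of points and without noise. Put $a=k-3/2$ and $J=\lceil k\rceil$. Use (12) with $\theta_a$ in place of $\theta$, and let $\ell=20C_*\sqrt m\,h$, where $C_*$ is the constant of Lemma 12 for $n=1$. Then (13) holds, and $\ell\to0$ because $\theta_a>2r$.

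Write $x=(1/2+t,x')$ with $x'\in[0,1]^{d-1}$. Let $x'$ be uniform and independent of $t$. Give $t$ each of the values $\ell,\dots,J\ell$ with probability $q$, and each of $0,h$ with probability $(1-Jq)/2$. Let $y=\varepsilon$ if $t=h$, and $y=0$ otherwise.

Then $f_\rho=v_1+v_2$ almost everywhere, where $v_1=\varepsilon t/h$ and $v_2=v_1\cdot(\varphi(t/\ell)-1)$. We have $\|v_1\|_\rho\le2\varepsilon$ and $\|v_1\|_K\le C\varepsilon/h$. The bounds (14) hold by one-dimensional scaling. As in Step 2, $\rho\in\mathcal P_r$ for large $C_0$ and $m$. Note that $\mathcal E_{\mathbf z}(f_\rho)=0$.

Fix $g\in\mathcal H_K$. If $\|g\|_K>\Gamma$, then $(\|g\|_K^s/m)^{2/(2+s)}>\varepsilon^2$ and we are done. So assume $\|g\|_K\le\Gamma$, and let

$$E=\big\{x':\max_{1\le j\le J}|g(1/2+j\ell,x')|>\sqrt m\,\varepsilon\big\}.$$

If $|E|\ge1/4$, then with probability at least $q/4$ the first observation alone gives $\mathcal E_{\mathbf z}(g)\ge\varepsilon^2$.

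Suppose instead that $|E|<1/4$. By Plancherel's theorem, $\int|g(\cdot,x')|_k^2\,dx'\le C\Gamma^2$. By Markov's inequality, $|g(\cdot,x')|_k\le C\Gamma$ outside a set of measure $1/4$. For small $c_0$, the estimate (17) then shows that

$$|g(1/2+h,x')-g(1/2,x')|\le\varepsilon/2$$

on a set of $x'$ of measure at least $1/2$. Thus $\rho_X\{|g-f_\rho|\ge\varepsilon/4\}\ge(1-Jq)/4\ge1/5$. For large $m$, with probability at least $1/2$, at least $m/10$ inputs fall in this set. In that case $\mathcal E_{\mathbf z}(g)\ge\varepsilon^2/160$. □

**Remark 14.** Take $d=1$, $k=4$, $r=1/4$ and $p=2$. The exponent in (2) is $8/11$, whereas $\theta=7/10$. By Theorem 4(ii), (2) fails for one fixed distribution, whatever the constant and the choice of $\lambda$. In this example the earlier distribution-free exponent is $1/2$ and the classical exponent is $4/5$.

In the other direction, if $\nu<1$ and $2s/(2+s)\le p\le1/r$, Theorem 2 improves (2) by removing the term $s/p$.

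**Remark 15.** Fix $r$ and $s$, put $k=d/s$, and let $d\to\infty$. Then $\nu\to\infty$ and $\theta\to\min\{2r,\theta_0\}$. So under the hypotheses of [1] alone, the exponent of [3, 5, 6] cannot be raised in any bound for (1) that holds for all $\delta$ with a power of $\log(3/\delta)$. For each individual Sobolev kernel with $4r+s<2$, Theorem 2 raises it strictly.

We have not decided whether $\theta$ itself is attained when $\nu=1$ and $4r+s<2$. For $p<2s/(2+s)$ we claim only the lower bound.
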